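\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wn}[1]{[\![#1]\!]}

\begin{document}

\title{Almost Global Leader-Follower Attitude Synchronization on $SO(3)$ over Every Rooted Directed Graph with One Table of Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the classical proportional-derivative law for the leader-follower attitude synchronization of heterogeneous rigid bodies on $SO(3)$. The law is almost globally stabilizing on undirected trees, but can fail on graphs with cycles. We show that a choice of gains made with no knowledge of the network removes the restriction on the graph. The bodies need only carry distinct labels and have inertias within known bounds. With one fixed table of gains, a constant desired attitude is almost globally asymptotically stable on every directed graph in which all bodies are connected to the leader, whatever its size. For initial angular velocities within a prescribed bound, almost global convergence persists under unknown time-varying delays with a known bound. A sufficiently slow leader is then tracked with an error at most proportional to its speed. The gains are extremely spread out, so the result establishes possibility and is not a practical tuning. We also show that every bounded local choice of gains is exponentially slow on some directed graphs.
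\end{abstract}

\section{Introduction}

A team of spacecraft or aerial vehicles often has to adopt an orientation that only one of its members knows. The simplest way to do so is for each body to damp its own angular velocity and to apply a spring torque toward each neighbor that it observes. This law is smooth, time-invariant and memoryless, and it uses neither an inertia model nor auxiliary messages. In Euclidean space, with enough damping, it works whenever information from the leader can reach every agent. On $SO(3)$, continuous static feedback cannot be globally stabilizing \cite{BB}, so the natural question is whether the same connectivity condition gives almost global asymptotic stability\footnote{That is, Lyapunov stability together with convergence from all initial conditions outside a set of measure zero.}.

Li, Feng and Tayebi \cite{LFT1} proved almost global asymptotic stability for undirected trees and a constant desired attitude. They listed general graphs, delays and time-varying desired attitudes as open directions. Their sequel \cite{LFT2} tracks a class of time-varying leaders exactly by means of observers, still on undirected acyclic graphs, and \cite{BBT} treats leaderless trees. Cycles are a real obstacle: a long ring of agents can wind around a noncontractible loop and stay there \cite{Markdahl}. Directed graphs add a second one, because there is no longer a decreasing energy. Periodic and quasi-periodic motions occur on the circle \cite{SS}, and attracting rotations were recently found for discrete-time consensus on the two-sphere \cite{ST}. For the unmodified coupling on directed graphs, almost global results cover special structures, such as acyclic graphs and certain arrangements of short cycles for the Kuramoto model \cite{DJD}. The known general remedies change the law. They reshape the potential on undirected graphs using information such as the network size \cite{SS,TAV}, select neighbors at random \cite{SS}, or exchange auxiliary variables \cite{SS,TMG}.

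In this paper we keep the law of \cite{LFT1} and change only its scalar gains, which need not be reciprocal. A designer who knew the graph could simply switch off all links outside a spanning tree. Here nobody knows the graph or the number of bodies. Each body reads its gains from a fixed table, using its own label and those of its neighbors. We prove that, given bounds on the inertias, one table achieves almost global asymptotic stability under the necessary connectivity condition alone. To our knowledge, this is the first such result on $SO(3)$ for a smooth, time-invariant, memoryless law. The theorem also allows bounded time-varying delays, for initial angular velocities within a prescribed bound, and it bounds the tracking error for a leader whose speed is below a threshold depending on the network size. The cost is a very wide spread of gains and very slow convergence. Proposition~\ref{prop} shows that costs of this kind cannot be avoided, although our gains are far from its bounds.

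The main step is to show that, once bodies $1,\dots,k-1$ have settled, body $k$ behaves as if it observed a \emph{single} later body or the leader. The network thus acts as a tree, whose edges need not belong to the graph. We find this tree by the cycle contraction of Chu, Liu and Edmonds \cite{Edmonds}, which also underlies the hierarchy of cycles of Freidlin and Wentzell \cite{FW}. The new ingredient is a nonlinear estimate for this contraction whose error does not grow with the size of the graph. Nested time scales are classical \cite{Hopp}, and our treatment of perturbed saddles is in the spirit of \cite{AP}. All the estimates that we need are proved here.

Section~\ref{sec2} fixes the notation and Section~\ref{sec3} states the problem. Section~\ref{sec4} contains the gains, the theorem and the proofs. Section~\ref{sec5} works out an example, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

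\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. The norm of a tuple is the largest norm of its entries. For $x\in\mathbb R^3$, $x^\times$ is the matrix of $y\mapsto x\times y$. The linear map $\psi:\mathbb R^{3\times3}\to\mathbb R^3$ is defined by $\psi(M)^\times=(M-M^\top)/2$, and $\mathbf E(M)=\frac12(\tr(M)I_3-M^\top)$. If $Z=Z^*\exp(x^\times)$ with $Z^*$ constant and $x$ small, then $\dot Z=Z\omega^\times$ reads $\dot x=\Pi(x)\omega$, where $\Pi$ is smooth and $\Pi(0)=I_3$.

For a function $F$ on a product of copies of $SO(3)$, $D_vF$ is its derivative along $R_j\mapsto R_j\exp(tv_j^\times)$. Its $C^r$ norm is the supremum of $|D_{v^1}\cdots D_{v^s}F|$ over all points, $0\le s\le r$ and $|v^1|,\dots,|v^s|\le1$. With this convention, the bounds given by the chain rule do not depend on the number of factors.

Throughout, $A=A^\top>0$ has distinct eigenvalues $\lambda_1,\lambda_2,\lambda_3$, and
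\[
f(Z)=\psi(ZA)=-\psi(AZ^\top),\qquad E=\mathbf E(A)>0 .
\]
The map $f$ is linear, $f(I_3)=0$ and $f(x^\times)=Ex$. We recall the following facts, used also in \cite{LFT1}. The function $V_A(Z)=\frac12\tr(A(I_3-Z))$ satisfies $\dot V_A=\omega^\top\psi(AZ)$ along $\dot Z=Z\omega^\times$. Its critical points are $I_3$ and the rotations by $\pi$ about the three eigenvectors of $A$, with the distinct critical values $0$ and $\tr(A)-\lambda_i$. Its Hessian at a critical point $Z^*$ is $\mathbf E(AZ^*)$. For the rotation about the first eigenvector, the Hessian has the eigenvalues $-(\lambda_2+\lambda_3)/2$, $(\lambda_1-\lambda_3)/2$ and $(\lambda_1-\lambda_2)/2$, and similarly for the other two. Thus every critical point is nondegenerate, and every critical point other than $I_3$ has a negative direction.

\subsection{Graph Theory}

The followers are labeled by $\mathcal V=\{1,\dots,N\}$ and the leader by $0$. Follower $i$ observes the set of neighbors $\mathcal N(i)\subset\{0,\dots,N\}\setminus\{i\}$. An \emph{arc} is a pair $e=(i,j)$ with $j\in\mathcal N(i)$. It starts at $i$ and ends at $j$, so it points against the flow of information. The graph is \emph{rooted} if from every follower some path of arcs leads to $0$. For $S\subset\mathcal V$, $\Out(S)$ is the set of arcs that start in $S$ and end outside $S$. In a rooted graph it is nonempty whenever $S$ is.

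We write $R=(R_0,\dots,R_N)$ and $R_{>k}=(R_{k+1},\dots,R_N,R_0)$, and define $\omega_{>k}$ in the same way. Note that these tuples include the leader.

\section{Problem formulation}\label{sec3}

The followers obey
\begin{equation}\label{body}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i,\qquad i\in\mathcal V .
\end{equation}
The leader is a $C^1$ curve in $SO(3)$ with $\dot R_0=R_0\omega_0^\times$. Body $i$ knows $\omega_i(t)$ and, for each $j\in\mathcal N(i)$, the label $j$ and the matrix $R_j^\top(t-d_{ij}(t))R_i(t)$. The delays $d_{ij}:[0,\infty)\to[0,h]$ are unknown measurable functions. The symmetric inertia matrices are unknown and satisfy $\underline J I_3\le J_i\le\overline J I_3$, with $\underline J>0$.

A continuous initial history can be written uniquely as
\[
R_i(s)=R_i(0)\varphi_i(s),\qquad s\in[-h,0],\qquad \varphi_i(0)=I_3 .
\]
An initial condition therefore consists of the past motion $\varphi=(\varphi_i)$, the angular velocities $\omega_i(0)$ and the attitudes $R_i(0)$.

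The \emph{design data} are $A$, a damping gain $k_\omega>0$, the bounds $\underline J,\overline J,h$, and a number $\overline\omega>0$. They are arbitrary but fixed. We seek gains for the law of \cite{LFT1}, computed by each body from the design data and the labels that it knows, which synchronize almost all initial attitudes to the leader on every rooted graph. Rootedness is necessary, since otherwise some body receives no information about $R_0$.

\section{Main result}\label{sec4}

\subsection{The weights and the contraction of cycles}

For $e=(i,j)$ with $i\ge1$ and $j\ge0$, put $n(e)=(i+j)^2+j$. This map is injective and increasing in $j$. For $Q>1$, define
\begin{equation}\label{weights}
c_e=c_{ij}=Q^{3^{n(e)}},\qquad a_{ij}=\frac{c_{ij}}{\sum_{l\in\mathcal N(i)}c_{il}},\qquad u_i(R)=\sum_{j\in\mathcal N(i)}a_{ij}f(R_i^\top R_j).
\end{equation}
Let $\eps_e=c_e^{-1/4}$ and $\eps=\sum_e\eps_e$, where the sum is over all pairs. Then $\eps\to0$ as $Q\to\infty$.

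The dependence of the constants matters below. The letter $C$ denotes constants that depend only on the design data. Constants $C_k$ may also depend on $k$ and $Q$. Both may change from line to line. \emph{Neither depends on the graph or on $N$.} We fix $Q$ so large that finitely many conditions of the form $C\eps\le1$ hold.

Fix a rooted graph and $k\in\mathcal V$. We construct a family of subsets of $\{1,\dots,k\}$, called \emph{blocks}. Each block $S$ has weights $c^S_e\le1$ for $e\in\Out(S)$, and a \emph{selected arc} $s(S)$ of weight $1$.

Every singleton $S$ is a block, with $\theta_S=\max_{e\in\Out(S)}c_e$ and $c_e^S=c_e/\theta_S$. Suppose that some currently maximal blocks $S_1,\dots,S_m$ form a cycle, in the sense that $s(S_l)$ ends in $S_{l+1}$, with indices modulo $m$. We then add the block $S=\bigcup_lS_l$, call the $S_l$ its children, and set
\[
\theta_S=\max_l\ \max_{e\in\Out(S)\cap\Out(S_l)}c_e^{S_l},\qquad
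c_e^S=c_e^{S_l}/\theta_S\quad\text{for } e\in\Out(S)\cap\Out(S_l).
\]
We stop when the maximal blocks form no cycle. The selected arc of a child has both ends in its parent, so distinct blocks have distinct selected arcs. Writing $\eps_S=\eps_{s(S)}$, we obtain $\sum_S\eps_S\le\eps$.

\begin{lemma}\label{blocks}
For every block $S$ and every $e\in\Out(S)\setminus\{s(S)\}$, one has $c_e^S\le\eps_e\eps_S$. If $S$ is not a singleton, then $1/C_k\le\theta_S\le\eps_S$.
\end{lemma}

\begin{proof}
We claim that, for $e,e'\in\Out(S)$,
\begin{equation}\label{ratio}
\log_Q(c_e^S/c_{e'}^S)=3^{n(e)}-3^{n(e')}+\sum_{S'\subsetneq S}\chi_{S'}3^{n(s(S'))},\qquad \chi_{S'}\in\{-1,0,1\},
\end{equation}
where the sum is over blocks. This is clear for singletons. If $e$ and $e'$ start in the same child, the ratio is inherited from that child. If they start in different children $S_l$ and $S_{l'}$, apply \eqref{ratio} to the pairs $(e,s(S_l))$ and $(s(S_{l'}),e')$, and add. The two sums involve disjoint families of blocks, so the claim follows by induction.

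For $e\ne e'$, the right side of \eqref{ratio} is a signed sum of distinct powers of $3$. Its absolute value is at least half of the largest power present, and hence at least $(3^{n(e)}+3^{n(e')})/4$. Taking $e'=s(S)$ gives the first statement.

If $S$ is not a singleton, then $\theta_S=c^{S_l}_{s(S)}$ for some child $S_l$, and $s(S)\ne s(S_l)$. Hence $\theta_S\le\eps_S$. Moreover, the heaviest arc from any $i\in S$ ends in $S$. Since $c_{ij}$ increases with $j$, all arcs from $S$ end in $\{0,\dots,k\}$. By \eqref{ratio}, $\theta_S$ then belongs to a finite set of positive numbers determined by $k$ and $Q$.
\end{proof}

\subsection{Reduction to a tree}

We now solve the equations $u_1=0$, $u_2=0,\dots$ one after the other. Suppose that maps $Y_i(R_{>i})\in SO(3)$ have been defined for $i<k$. Given $(R_k,R_{>k})$, put $X_j=R_j$ for $j\ge k$ and for $j=0$. Then put $X_i=Y_i(X_{>i})$ for $i=k-1,\dots,1$, and define
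\[
U_k(R_k,R_{>k})=u_k(X).
\]

\begin{lemma}\label{static}
For every rooted graph and $k=1,\dots,N$, there are an index $p_k\in\{k+1,\dots,N\}\cup\{0\}$, a number $\mu_k\in[1/C_k,1]$ and a smooth map $Y_k$ with the following properties.
\begin{enumerate}
\item $U_k=\mu_k\big(f(R_k^\top R_{p_k})+\Delta_k\big)$, where $\Delta_k(R_k,R_{>k})$ has $C^1$ norm at most $C\eps$.
\item $U_k(Y_k(R_{>k}),R_{>k})=0$, $|Y_k-R_{p_k}|\le C\eps$, and $Y_k(R_0,\dots,R_0)=R_0$.
\item $U_k$ and $Y_k$ have $C^3$ norm at most $C_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. By the induction hypothesis, $u_i(X)=0$ for $i<k$, and $U_k$ has $C^3$ norm at most $C_k$. Also, all the $X_i$ coincide when all the arguments do. Most of the work is in item 1.

\emph{Step 1: a seminorm.} Fix a point $(R_k,R_{>k})$ and a direction $v$ with $|v|\le1$. For a function $F$, let $\|F\|=|F|+|D_vF|$, evaluated at this point. This seminorm is submultiplicative. We identify an $\mathbb R^3$-valued function with the pair $(F,D_vF)$ in the normed space $\mathbb J=\mathbb R^3\times\mathbb R^3$.

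For an $SO(3)$-valued function $Z$, put $\ell(Z)=\|Z-I_3\|$ and $g(Z)=E^{-1}f(Z-I_3)$. The symmetric part of $Z-I_3$ is $-\frac12(Z-I_3)^\top(Z-I_3)$, so $\|Z-I_3-g(Z)^\times\|\le C\ell(Z)^2$. Hence, for a small constant $r\le1$ depending only on $A$,
\begin{equation}\label{gl}
\|g(Z)\|\le C\ell(Z),\qquad\text{and}\qquad \ell(Z)\le2\|g(Z)\|\ \text{ if }\ell(Z)\le r .
\end{equation}
If $L=\sum_l\ell(Z_l)\le1$, expanding the product gives
\begin{equation}\label{prod}
\ell(Z_1\cdots Z_m)\le 2L,\qquad \Big\|g(Z_1\cdots Z_m)-\sum_lg(Z_l)\Big\|\le CL^2 .
\end{equation}

For an arc $e=(i,j)$, let $Z_e=X_i^\top X_j$ and $g_e=g(Z_e)$. To treat body $k$ like the others, we add a virtual arc $\circ$ to $\Out(S)$ for every block $S\ni k$, with
\[
c_\circ=\sum_{j\in\mathcal N(k)}c_{kj},\qquad g_\circ=-E^{-1}U_k .
\]
Its weights $c_\circ^S$ follow the same recursion as the others, but it plays no part in the definition of $\theta_S$ or $s(S)$. For each block, define
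\[
y_e^S=c_e^Sg_e,\qquad \Gamma_S=\sum_{e\in\Out(S)}\|y_e^S\|,\qquad \Gamma_S'=\Gamma_S-\|g_{s(S)}\|,
\]
\[
\ell_S=\ell(Z_{s(S)}),\qquad D_S=\max_{i,j\in S}\ell(X_i^\top X_j).
\]
Let $S^*$ be the maximal block containing $k$. In Steps 2 and 3 we assume that
\begin{equation}\label{boot}
\mathcal H:=\sum_{S\ne S^*}\ell_S+\sum_SD_S\le r .
\end{equation}

\emph{Step 2: a balance law for each block.} We claim that $D_S\le36\eps_S\Gamma_S$ for every block $S$, and that there are invertible linear operators $M_e=M_e^S$ on $\mathbb J$ such that
\begin{equation}\label{balance}
\sum_{e\in\Out(S)}M_ey_e^S=0,\qquad \|M_{e'}^{-1}M_e-I\|\le \exp(\beta_S)-1\quad\text{for } e,e'\in\Out(S).
\end{equation}
Here
\[
\beta_S=C_*\sum_{S'\subsetneq S}(\ell_{S'}+D_{S'}+\eps_{S'}),
\]
and the constant $C_*$, found below, depends only on $A$. We take $r$ and $\eps$ so small that $C_*(r+\eps)\le\ln2$. All the ratios $M_{e'}^{-1}M_e$ then have norm at most $2$.

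For a singleton, $D_S=0$ and $M_e=I$ works. Let $S$ have children $S_1,\dots,S_m$ that satisfy the claim. Multiplying the balance law of $S_l$ by the inverse of the operator of its selected arc, we get
\begin{equation}\label{child}
g_{s(S_l)}+\sum_{e\in\Out(S_l)\setminus\{s(S_l)\}}\hat M_ey_e^{S_l}=0,\qquad \|\hat M_e\|,\|\hat M_e^{-1}\|\le2 .
\end{equation}
Thus $\Gamma_{S_l}\le3\Gamma'_{S_l}$. Put $L=\sum_l(\ell_{S_l}+D_{S_l})$ and $\eps'=\sum_l\eps_{S_l}$. By \eqref{gl} and the claim for the children, $L\le9\sum_l\Gamma'_{S_l}$. Any two vertices of $S$ can be joined by going along the cycle of children, so \eqref{prod} gives $D_S\le2L$.

An arc in the sum in \eqref{child} either belongs to $\Out(S)$ or ends in $S$. By Lemma~\ref{blocks}, the terms $\|y_e^{S_l}\|$ of the second kind add up, over all $l$, to at most $C\eps'D_S$. Therefore
\[
\sum_l\Gamma'_{S_l}\le\theta_S\Gamma_S+C\eps'D_S\le\theta_S\Gamma_S+C\eps\sum_l\Gamma'_{S_l}.
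\]
It follows that
\begin{equation}\label{sizes}
\sum_l\Gamma'_{S_l}\le2\theta_S\Gamma_S,\qquad L\le18\theta_S\Gamma_S,\qquad D_S\le36\theta_S\Gamma_S\le36\eps_S\Gamma_S .
\end{equation}

Next, go once around the cycle. The product of the matrices $Z_{s(S_l)}$, interlaced with one relative attitude inside each child, equals $I_3$. By \eqref{prod},
\[
\Big\|\sum_lg_{s(S_l)}\Big\|\le C\Big(\sum_lD_{S_l}+L^2\Big).
\]
Add the equations \eqref{child} and divide by $\theta_S$. Using $D_{S_l}\le36\eps_{S_l}\Gamma_{S_l}$ and \eqref{sizes}, we obtain
\[
\sum_{e\in\Out(S)}\hat M_ey_e^S+w=0,\qquad \|w\|\le C(L+\eps')\Gamma_S .
\]
Choose linear functionals $\phi_e$ of norm one on $\mathbb J$ with $\phi_e(y_e^S)=\|y_e^S\|$. Set $M_e=\hat M_e+w\,\phi_e(\cdot)/\Gamma_S$, or $M_e=\hat M_e$ if $\Gamma_S=0$. Then $\sum_eM_ey_e^S=0$, and $M_e=\hat M_e(I+K_e)$ with $\|K_e\|\le C(L+\eps')$. In particular, $M_e$ is invertible.

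If $e$ and $e'$ start in the same child, then $\hat M_{e'}^{-1}\hat M_e$ is one of the ratios of that child. Otherwise it is a product of two ratios that belong to two \emph{different} children. In both cases it is within $\exp(\sum_l\beta_{S_l})-1$ of $I$. The factors $(I+K_{e'})^{-1}$ and $I+K_e$ add at most $C_*(L+\eps')$ to the exponent, for a suitable $C_*$. Since $\beta_S=\sum_l\beta_{S_l}+C_*(L+\eps')$, the claim is proved. Each block enters $\beta_S$ only once, which is why the error does not grow with the depth of the nesting.

\emph{Step 3: improving \eqref{boot}.} Start at any vertex $i\in\{1,\dots,k\}$ and follow the selected arcs of maximal blocks, until reaching $S^*$ or leaving $\{1,\dots,k\}$. No block is repeated. By \eqref{prod} and \eqref{boot}, $\ell(X_i^\top R_j)\le2r$ for some $j\ge k$ or $j=0$. Since $\|R_j\|\le2$, we get $\|X_i\|\le C$, and so $\|g_e\|\le C$ for all $e\ne\circ$.

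Lemma~\ref{blocks} and the balance law of $S^*$ now give $\|y_\circ^{S^*}\|\le C$. If $k\in S\ne S^*$ and $S^+$ is the parent of $S$, then $\|y_\circ^S\|=\theta_{S^+}\|y_\circ^{S^+}\|\le C\eps_{S^+}$. Hence $\Gamma_S\le C$ and $D_S\le C\eps_S$ for every block. For $S\ne S^*$, \eqref{gl} and \eqref{balance} give
\[
\ell_S\le4\Gamma'_S\le\begin{cases}C\eps_S,&k\notin S,\\ C(\eps_S+\eps_{S^+}),&k\in S.\end{cases}
\]
Distinct blocks containing $k$ have distinct parents. Summing, we find that $\mathcal H\le r$ implies $\mathcal H\le C\eps\le r/2$.

\emph{Step 4: conclusion.} The quantity $\mathcal H$ is continuous on the connected set of all points and directions with $|v|\le1$. It vanishes when all attitudes coincide and $v=0$. By Step 3, $\mathcal H\le C\eps$ everywhere. Thus $\beta_{S^*}\le C\eps$, and the balance law of $S^*$ gives
\[
\|c_\circ^{S^*}E^{-1}U_k-g_{s(S^*)}\|\le C\eps .
\]
Follow $s(S^*)$, and then the selected arcs of the maximal blocks encountered. As these blocks form no cycle, we leave $\{1,\dots,k\}$ at some vertex $p_k$ without returning to $S^*$. By \eqref{prod}, $\|Z_{s(S^*)}-R_k^\top R_{p_k}\|\le C\eps$. This proves item 1, with
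\[
\mu_k=\frac1{c_\circ^{S^*}}=\frac1{c_\circ}\prod_{S\ni k}\theta_S .
\]
Here $1/2\le\theta_{\{k\}}/c_\circ\le1$, and at most $k$ blocks contain $k$. So Lemma~\ref{blocks} gives $1/C_k\le\mu_k\le1$.

Finally, put $R_k=R_{p_k}\exp(-x^\times)$. The equation $U_k=0$ becomes the fixed point equation $x=x-E^{-1}(f(\exp(x^\times))+\Delta_k)$. By item 1, the right side is a contraction of a ball whose radius depends only on $A$, and its fixed point satisfies $|x|\le C\eps$. This defines $Y_k$. The fixed point is $x=0$ when all arguments coincide. Smoothness and item 3 follow from the implicit function theorem and $\mu_k\ge1/C_k$.
\end{proof}

\subsection{The control law and the closed loop}

We use the torque
\begin{equation}\label{control}
\tau_i(t)=-\kappa_i\sum_{j\in\mathcal N(i)}a_{ij}\,\psi\big(AR_j^\top(t-d_{ij}(t))R_i(t)\big)-k_\omega\omega_i(t),
\end{equation}
with $a_{ij}$ as in \eqref{weights} and a sequence $\kappa_1>\kappa_2>\cdots>0$ to be chosen. Without delays, this is the law of \cite{LFT1} with gain matrices $\kappa_ia_{ij}A$. In the analysis we take $k_\omega=1$, which amounts to dividing $J_i$ and $\kappa_i$ by $k_\omega$.

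When we compare two solutions, they have the same graph, inertias, delays and leader. The symbol $\delta$ denotes the difference between their values, and $m(t)=\max_i|\delta R_i(t)|$.

\begin{lemma}\label{apriori}
Let $\beta=1/(4\overline J)$, and let $\kappa_1$ be small enough in terms of the design data. If $|\omega_i(0)|\le\overline\omega$ for all $i\in\mathcal V$, then $|\omega_i(t)|\le C(\kappa_i+e^{-4\beta t})$. Two such solutions with the same $\varphi$ and the same initial angular velocities satisfy
\begin{equation}\label{back}
m(s)\le e^{\beta(t-s)}m(t),\qquad |\delta\omega_i(t)|\le C\kappa_im(t),\qquad t\ge0,\quad -h\le s\le t .
\end{equation}
\end{lemma}

\begin{proof}
The function $y=(\omega_i^\top J_i\omega_i)^{1/2}$ satisfies
\begin{equation}\label{energy}
\dot y\le-4\beta y+C\kappa_i,
\end{equation}
which gives the first bound. The function $\tilde y=(\delta\omega_i^\top J_i\delta\omega_i)^{1/2}$ vanishes at $t=0$ and satisfies
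\[
\dot{\tilde y}\le\big(-4\beta+C\kappa_1+Ce^{-4\beta t}\big)\tilde y+C\kappa_i\sup_{[t-h,t]}m .
\]
If $C\kappa_1\le2\beta$, Gronwall's inequality gives $|\delta\omega_i(t)|\le C\kappa_i\hat m(t)$, where $\hat m(t)=\sup_{-h\le s\le t}e^{-\beta(t-s)}m(s)$.

For the two attitudes $R_i$ and $R_i'$, we have $|\delta R_i|=|R_i'R_i^\top-I_3|$ and $|\frac d{dt}(R_i'R_i^\top)|=|\delta\omega_i|$. Hence, almost everywhere,
\begin{equation}\label{dm}
\Big|\frac d{dt}|\delta R_i|\Big|\le|\delta\omega_i| .
\end{equation}
For small $\kappa_1$ this gives $|\dot m|\le\beta\hat m/2$. Therefore $e^{\beta t}m(t)$ is nondecreasing as long as $\hat m\le2m$. Since $m$ is constant on $[-h,0]$, we have $\hat m(0)=m(0)$, and we may assume $m(0)>0$. By continuity, $\hat m=m$ for all $t\ge0$, which proves \eqref{back}.
\end{proof}

By \eqref{energy}, there is a constant $C_\omega\ge1$, depending only on the design data, such that every solution eventually satisfies $|\omega_i|\le C_\omega\kappa_i$ for all $i\in\mathcal V$. We call a solution \emph{slow} at the times when these bounds hold. We also require $C_\omega\kappa_1\le\min\{1,\overline\omega\}$.

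We say that body $i$ is \emph{locked} when
\[
R_i=Y_i(R_{>i})\exp(x_i^\times),\qquad |x_i|\le r_0,
\]
where $r_0$ is a small constant depending only on $A$. Define $b_i$ and $q_i$ by
\begin{equation}\label{split}
u_i(R)=U_i+b_i,\qquad \omega_i=\kappa_i(U_i+b_i+q_i).
\end{equation}
When bodies $1,\dots,i-1$ are locked, $b_i$ is a function of $(x_1,\dots,x_{i-1},R_i,R_{>i})$. Its $C^2$ norm is at most $C_i$, and it vanishes when all $x_l=0$. Consequently,
\begin{equation}\label{b}
|b_i|\le C_i\max_{l<i}|x_l|,\qquad |\delta b_i|\le C_i\max_{l<i}\big(|\delta x_l|+|x_l|\,m\big).
\end{equation}
When bodies $1,\dots,n$ are locked, let $\sigma_n(t)$ be the largest of the numbers $|x_l|$ for $l\le n$, $|q_i|$ for $i\in\mathcal V$, and $|\omega_j|$ for $0\le j\le N$. Let $\sigma_n^\delta(t)$ be the same maximum for the differences of these quantities between two solutions. The next lemma bounds both in terms of the motion of the later bodies.

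\begin{lemma}\label{fast}
Suppose that each $\kappa_i$, $i\le n$, is below a suitable positive threshold that depends only on the design data, $Q$, $i$ and $\kappa_1,\dots,\kappa_{i-1}$. Then there are $B_n,\gamma_n>0$, depending only on the design data, $Q$, $n$ and $\kappa_1,\dots,\kappa_n$, with the following property. Let $h\le T<T'\le\infty$ and $\mathcal I=[T-h,T')$. Let $\rho>0$ be continuous on $\mathcal I$, with $e^{\gamma_nt}\rho(t)$ nondecreasing. Consider solutions that are slow and have bodies $1,\dots,n$ locked throughout $\mathcal I$.
\begin{enumerate}
\item If $\sigma_n\le\rho$ on $[T-h,T]$ and $|\omega_{>n}|\le\rho$ on $\mathcal I$, then $\sigma_n\le B_n\rho$ on $\mathcal I$.
\item Let two such solutions satisfy $\sigma_n\le\overline\sigma$ on $\mathcal I$. If $\sigma_n^\delta\le\rho$ on $[T-h,T]$ and $|\delta\omega_{>n}|+\overline\sigma m\le\rho$ on $\mathcal I$, then $\sigma_n^\delta\le B_n\rho$ on $\mathcal I$.
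\end{enumerate}
\end{lemma}

\begin{proof}
From \eqref{body}, \eqref{control} and the linearity of $f$,
\begin{equation}\label{q}
J_i\dot q_i=-q_i-J_i\frac d{dt}u_i(R)-\frac{\omega_i^\times J_i\omega_i}{\kappa_i}-\sum_{j\in\mathcal N(i)}a_{ij}\int_{t-d_{ij}(t)}^tf\big(R_i^\top(t)R_j(s)\omega_j^\times(s)\big)\,ds .
\end{equation}
For slow solutions, the last three terms are bounded by $C\sup_{[t-h,t]}\max_j|\omega_j|$. Their differences are bounded by $C\sup_{[t-h,t]}(\max_j|\delta\omega_j|+\overline\sigma m)$.

For $i\le n$, differentiating the definition of $x_i$ gives
\begin{equation}\label{x}
\dot x_i=\kappa_i\mu_iF_i(x_i,R_{>i})+\kappa_i\Pi(x_i)(b_i+q_i)+\Lambda_i(x_i,R_{>i})\,\omega_{>i},
\end{equation}
where $F_i=\Pi(x_i)U_i/\mu_i$ and the linear map $\Lambda_i$ has $C^1$ norm at most $C_i$. By Lemma~\ref{static}, $F_i(0,\cdot)=0$ and $|\partial_xF_i+E|\le C(r_0+\eps)$, and the derivative of $F_i$ with respect to $R_{>i}$ is at most $C_i|x_i|$. For small $r_0$ and $\eps$, it follows that
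\[
\frac d{dt}|x_i|\le-\frac{\kappa_i}{C_i}|x_i|+C_i\kappa_i\Big(\max_{l<i}|x_l|+|q_i|\Big)+C_i|\omega_{>i}| .
\]
The same inequality holds for the differences, with the additional term $C_i\overline\sigma m$.

Choose $\gamma_n>0$ with $\gamma_nh\le1$, $\gamma_n\le2\beta$, and $\gamma_n\le\kappa_i/(2C_i)$ for $i\le n$. Fix $T''\in(T,T')$ and write $\wn y=\sup_{[T-h,T'']}|y|/\rho$, which is finite. If $y\ge0$ satisfies $\dot y\le-\alpha y+w$ for $t\ge T$, with $\alpha\ge2\gamma_n$, then
\[
\wn y\le\sup_{[T-h,T]}(y/\rho)+2\wn w/\alpha .
\]
For $0\le i\le n$, put $W_i=1+\wn{\omega_{>i}}$ and $G_i=W_0+\max_{l\le i}\wn{x_l}$, with $G_0=W_0$. Applying the last inequality to $(q_i^\top J_iq_i)^{1/2}$ gives $\wn{q_i}\le CW_0$ for every $i\in\mathcal V$. Applying it to $|x_i|$, and using \eqref{split} to bound $\omega_i$, we get
\begin{equation}\label{gain}
G_i\le C_i(G_{i-1}+W_i/\kappa_i),\qquad W_{i-1}\le W_i+C_i\kappa_iG_i,\qquad 1\le i\le n .
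\end{equation}
These constants do not depend on $n$ or on the gains.

Put $P_0=1$ and $P_i=2C_i(P_{i-1}+1/\kappa_i)$, and impose the threshold $C_i^2P_{i-1}\kappa_i\le1/2$. If $G_{i-1}\le P_{i-1}W_{i-1}$, then \eqref{gain} gives
\[
G_i\le C_iP_{i-1}W_i+G_i/2+C_iW_i/\kappa_i,
\]
that is, $G_i\le P_iW_i$. By induction, $G_n\le P_nW_n\le2P_n$. Since $T''$ is arbitrary, item 1 follows.

For item 2, define $W_i$ and $G_i$ with the differences. The additional terms satisfy $\wn{\overline\sigma m}\le1$, and in the bound on $\delta\omega_i$ they carry the factor $\kappa_i$. Since $W_i,G_i\ge1$, the inequalities \eqref{gain} hold again and the same argument applies.
\end{proof}

The last lemma concerns a single body.

\begin{lemma}\label{single}
Let $\dot Z=\lambda Z(-\psi(AZ)+\xi(t))^\times$ with $\lambda>0$ and $|\xi(t)|\le\eta$ for all large $t$. If $\eta>0$ is small enough in terms of $A$, there is a critical point $Z^*$ of $V_A$ such that $|Z(t)-Z^*|\le C\eta$ for all large $t$.
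\end{lemma}

\begin{proof}
By nondegeneracy and compactness, $|\psi(AZ)|$ is comparable to the distance from $Z$ to the critical set. Hence $|\psi(AZ)|\ge2\eta$ outside four balls of radius $C\eta$, on each of which $V_A$ varies by at most $C\eta^2$. Outside these balls, $\dot V_A\le-\lambda|\psi(AZ)|^2/2$, and $V_A$ drops by at least $|\psi(AZ)|/3$ per unit of arc length. So every excursion from the balls ends in finite time. An excursion between different balls leads to a lower critical value, and this can happen at most three times. An excursion that returns to the same ball lowers $V_A$ by at most $C\eta^2$. If it reaches a small distance $\varrho$ from the center, it lowers $V_A$ by at least $\varrho^2/C-C\eta^2$. Hence $\varrho\le C\eta$.
\end{proof}

\subsection{The stability theorem}

\begin{theorem}\label{main}
There are $Q>1$ and positive sequences $(\kappa_i)$, $(\nu_N)$ and $(K_N)$, depending only on the design data, with the following property. Consider \eqref{body} under the torque \eqref{control}, for any $N$, any rooted directed graph, and any inertias and delays as in Section~\ref{sec3}. Fix a leader with $|\omega_0(t)|\le\nu_N$ for all $t$.
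\begin{enumerate}
\item Fix any past motion $\varphi$ and any initial angular velocities with $|\omega_i(0)|\le\overline\omega$. For all initial attitudes outside a subset of $SO(3)^N$ of Hausdorff dimension at most $3N-1$, and hence of measure zero,
\begin{equation}\label{track}
\limsup_{t\to\infty}\ \max_{i\in\mathcal V}\big(|R_i(t)-R_0(t)|+|\omega_i(t)|\big)\le K_N\limsup_{t\to\infty}|\omega_0(t)| .
\end{equation}
If $R_0$ is constant, these solutions satisfy $R_i\to R_0$ and $\omega_i\to0$ exponentially.
\item If $R_0$ is constant, the equilibrium $R_i=R_0$, $\omega_i=0$ is locally exponentially stable.
\item If the delays vanish, \eqref{track} holds for almost every initial state in $SO(3)^N\times\mathbb R^{3N}$, with no bound on the angular velocities. For a constant $R_0$, the desired equilibrium is then almost globally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
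We begin with item 1. Let $\Omega_k$ be the set of initial attitudes for which bodies $1,\dots,k$ are locked for all large $t$, so that $\Omega_0=SO(3)^N$. We will show that $\Omega_{k-1}\setminus\Omega_k$ has dimension at most $3N-1$.

At stage $k$, the letter $B$ denotes constants that depend only on the design data, $Q$, $k$ and $\kappa_1,\dots,\kappa_{k-1}$. In particular, $B_{k-1}$, $1/\mu_k$ and $1/\gamma$, where $\gamma=\gamma_{k-1}$, are bounded by such a constant. Besides the thresholds already imposed, stage $k$ uses finitely many conditions of the form
\begin{equation}\label{choice}
B\kappa_k\le\eps,\qquad B\kappa_{k+1}\le\eps\kappa_k .
\end{equation}
Each condition bounds one gain in terms of the earlier ones, and none involves the graph or $N$. A single infinite sequence can therefore be chosen recursively to satisfy all of them. We put $\nu_N=\kappa_{N+1}$.

\emph{Step 1: body $k$ approaches a critical point.} Take a solution that starts in $\Omega_{k-1}$. It is eventually slow, and then $|\omega_{>k-1}|\le C_\omega\kappa_k$ and $|\omega_{>k}|\le C_\omega\kappa_{k+1}$. Apply item 1 of Lemma~\ref{fast} with $n=k-1$ and $\rho=C_\omega\kappa_k+ce^{-\gamma t}$, where $T$ and $c$ are large. This gives
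\begin{equation}\label{settled}
\sigma_{k-1}(t)\le B\kappa_k\qquad\text{for all large }t .
\end{equation}
Put $p=p_k$, $Z=R_p^\top R_k$ and $\lambda=\kappa_k\mu_k$. By \eqref{split} and Lemma~\ref{static},
\begin{equation}\label{Z}
\dot Z=\lambda Z(-\psi(AZ)+\xi)^\times,\qquad \xi=\Delta_k+\frac{b_k+q_k}{\mu_k}-\frac{Z^\top\omega_p}{\lambda}.
\end{equation}
By \eqref{b}, \eqref{choice} and \eqref{settled}, $|\xi|\le C\eps$ for large $t$. Lemma~\ref{single} gives a critical point $Z^*$ with $|Z-Z^*|\le C\eps$ for large $t$. If $Z^*=I_3$, then $|R_k-Y_k|\le C\eps$, so body $k$ is eventually locked.

Hence $\Omega_{k-1}\setminus\Omega_k$ is covered by countably many sets $\Sigma(T,Z^*)$, where $T\ge h$ is an integer and $Z^*\ne I_3$. The set $\Sigma(T,Z^*)$ consists of the initial attitudes for which, at all times $t\ge T-h$, the solution is slow, bodies $1,\dots,k-1$ are locked, and the above bounds on $\sigma_{k-1}$, $\xi$ and $Z-Z^*$ hold.

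\emph{Step 2: comparing two solutions that stay near a saddle.} Take two solutions that start at distinct points of $\Sigma(T,Z^*)$. Write $Z=Z^*\exp(z^\times)$ and define
\[
m_+=\max_{j>k}|\delta R_j|,\qquad \overline y(t)=m(T)+\sup_{[T,t]}\big(|\delta z|+m_+\big),\qquad M(t)=\sup_{[T-h,t]}m ,
\]
with $m_+=0$ if $k=N$. Since $\delta R_0=0$, the quantities $|\delta z|+m_+$ and $\max_{j\ge k}|\delta R_j|$ are within a factor $C$ of each other. Let
\[
\rho(t)=\kappa_kM(t)+e^{-\gamma(t-T)}m(T).
\]
By \eqref{back}, $|\delta q_i|\le|\delta\omega_i|/\kappa_i+Cm\le Cm$ for every $i$, and so $\sigma^\delta_{k-1}\le Bm(T)$ on $[T-h,T]$. Also, $|\delta\omega_{>k-1}|\le C\kappa_km$, and by \eqref{settled} we may take $\overline\sigma=B\kappa_k$. Item 2 of Lemma~\ref{fast}, applied to a multiple $B\rho$ of $\rho$, and \eqref{b} give
\[
\sigma_{k-1}^\delta+|\delta b_k|\le B\rho .
\]
For $t\ge T$ we have $m\le C_k(|\delta z|+m_++\sigma_{k-1}^\delta)$, and $M(T)\le Cm(T)$ by \eqref{back}. Therefore $M\le B\overline y+B\kappa_kM$, and \eqref{choice} gives $M\le B\overline y$. In particular, $|\delta\omega_{>k}|\le B\kappa_{k+1}\overline y$.

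Now write \eqref{Z} as $\dot z=\lambda\Pi(z)(-\psi(AZ)+\xi)$ and subtract the two equations. We use $|z|,|\xi|\le C\eps$, the $C^1$ bound on $\Delta_k$, the estimates just obtained, \eqref{dm} and \eqref{choice}. With $H=-\mathbf E(AZ^*)$, the result is
\begin{equation}\label{hyp}
\delta\dot z=\lambda(H\delta z+\zeta),\qquad |\zeta|\le C\eps\,\overline y+Be^{-\gamma(t-T)}m(T),\qquad |\dot m_+|\le\eps\lambda\overline y .
\end{equation}

\emph{Step 3: these solutions form a thin set.} The matrix $H$ is symmetric and nonsingular, and it has a positive eigenvalue. Split $z=z^u+z^s$ along its positive and negative eigenspaces, and let $2\alpha$ be the smallest absolute value of its eigenvalues. The number
\[
\Theta=\sup_{t\ge T}e^{-\alpha\lambda(t-T)}\overline y(t)
\]
is finite and at least $m(T)$. Since $\delta z$ is bounded,
\[
\delta z^u(t)=-\lambda\int_t^\infty e^{\lambda H(t-s)}\zeta^u(s)\,ds .
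\]
The second term in the bound on $\zeta$ contributes at most $B\lambda m(T)/\gamma\le\eps\Theta$ to this integral. Integrating the equations for $\delta z^s$ and $m_+$ forward from $T$ in the same way, we obtain
\[
|\delta z^u(t)|\le C\eps\Theta e^{\alpha\lambda(t-T)},\qquad |\delta z^s(t)|+m_+(t)\le Cm(T)+C\eps\Theta e^{\alpha\lambda(t-T)} .
\]
Thus $\Theta\le Cm(T)+C\eps\Theta$. It follows that $\Theta\le Cm(T)$ and $|\delta z^u(T)|\le C\eps\,m(T)$.

On the other hand, $m(T)\le C(|\delta z(T)|+\max_{i\ne k}|\delta R_i(T)|)$. Absorbing the term $|\delta z^u(T)|$ and using \eqref{back}, we get
\[
m(0)\le e^{\beta T}m(T)\le Ce^{\beta T}\Big(|\delta z^s(T)|+\max_{i\ne k}|\delta R_i(T)|\Big).
\]
So on $\Sigma(T,Z^*)$ the initial attitudes are a Lipschitz function of $z^s(T)$ and the $R_i(T)$, $i\in\mathcal V\setminus\{k\}$. These variables lie in a manifold of dimension at most $2+3(N-1)$. Lipschitz maps and countable unions do not increase Hausdorff dimension. Hence the complement of $\Omega_N$ has dimension at most $3N-1$.

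\emph{Step 4: convergence.} Take a solution that starts in $\Omega_N$, and let $T$ be large. Apply item 1 of Lemma~\ref{fast} with $n=N$ and $\rho=\sup_{s\ge T-h}|\omega_0(s)|+ce^{-\gamma_Nt}$, where $c$ is large. The maps $Y_i$ are Lipschitz and $Y_i(R_0,\dots,R_0)=R_0$, so $\max_i|R_i-R_0|\le C_N\sigma_N\le C_NB_N\rho$. Letting $t\to\infty$ and then $T\to\infty$ gives \eqref{track}. If $\omega_0=0$, the same bound gives exponential convergence.

To prove item 2, let $\eta$ bound the initial errors $|\omega_i(0)|$ and $\sup_{[-h,0]}|R_i-R_0|$. By Gronwall's inequality, $\sigma_N\le c\eta$ on $[0,h]$ for small $\eta$, with $c$ independent of $\eta$. Apply item 1 of Lemma~\ref{fast} with $T=h$ and $\rho=c\eta e^{-\gamma_N(t-h)}$. Then $\sigma_N\le B_N\rho$ as long as the solution is slow and all bodies are locked. For small $\eta$, this bound keeps both conditions strictly satisfied. They therefore hold forever, and item 2 follows.

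For item 3, the closed loop is an ordinary differential equation, and its flow maps are diffeomorphisms onto their images. By \eqref{energy}, every solution satisfies $|\omega_i(n)|\le\overline\omega$ for all $i\in\mathcal V$ at some integer time $n$. Consider the Borel set of states at time $n$ that satisfy this bound and whose solutions violate \eqref{track}. It has measure zero, by item 1 started at time $n$ and Fubini's theorem. Its preimage under the flow also has measure zero. Taking the union over $n$ and using item 2 completes the proof.
\end{proof}

The labels need not be consecutive. If the bodies carry any distinct positive labels, let $N$ be the largest one, and give each missing label to a fictitious body that observes only the leader and is observed by nobody. The almost global conclusions then follow from Fubini's theorem. Thus the table never has to be recomputed when bodies or links are added or removed. Each body only renormalizes its own weights in \eqref{weights}.

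\subsection{Limits of the approach}

The theorem uses unequal gains, gives slow convergence, and leaves an error when the leader moves. The next result gives a reason for each feature. Its first item adapts the obstruction of \cite{Markdahl} to the present model.

\begin{proposition}\label{prop}
In items 1 and 2, take a constant leader, no delays and $J_i=I_3$, and replace $\kappa_ia_{ij}$ in \eqref{control} by arbitrary gains $w_{ij}>0$.
\begin{enumerate}
\item Consider an undirected ring in which only body $1$ observes the leader. Suppose that the gains on the ring are reciprocal and that all gains lie in a fixed interval $[\underline w,\overline w]\subset(0,\infty)$. For large $N$, a nonempty open set of initial conditions does not synchronize.
\item Suppose that $w_{ij}$ depends only on $i$, $j$ and $\mathcal N(i)$, and that $\sum_jw_{ij}\le\overline w$. For every $N=3n$ there is a rooted graph on which the linearization at the desired equilibrium has an eigenvalue with real part at least $-2^{1-n}\overline w|E|/k_\omega$.
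\item Consider any causal deterministic controller whose only information about the leader is its state, received with unknown delays in $[0,h]$ and without time stamps. For every $\nu>0$ and every initial condition, there are delays and a leader of constant speed $\nu$ for which $\limsup_{t\to\infty}|R_1-R_0|\ge|\sin(\nu h/2)|$.
\end{enumerate}
\end{proposition}

\begin{proof}
For item 1, the energy $\frac12\sum_i|\omega_i|^2+\sum w_{ij}V_A(R_j^\top R_i)$, with one term for each link, is nonincreasing, as in \cite{LFT1}. Let $u$ be a unit vector. At $R_i=R_0\exp(2\pi(i-1)u^\times/N)$, $\omega_i=0$, the energy is at most $C\overline w/N$. A relative angle of $\pi$ on a link costs at least $\underline w/C$. For large $N$, solutions that start near this state therefore keep all relative angles below $\pi$. The loop of shortest geodesics through $R_1,\dots,R_N$ then varies continuously and stays noncontractible, which excludes synchronization.

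For item 2, let $\mathcal N(i)=\{n+i,2n+i\}$ for $i\le n$. This fixes the two gains of body $i$. Let the neighbor with the smaller gain (either one, in a tie) observe only body $i+1$, or only the leader if $i=n$. Let the other neighbor observe only body $1$. This graph is rooted. The linearization is $\ddot x+k_\omega\dot x+(\mathcal L\otimes E)x=0$, where $\mathcal L$ is the weighted Laplacian with the row and column of the leader removed.

Consider the Markov chain with jump rates $w_{ij}$, started at $1$ and absorbed at $0$. After each departure from $1$, it reaches $0$ before returning with probability at most $2^{-n}$. The expected time spent at $1$, which is $(\mathcal L^{-1})_{11}$, is therefore at least $2^n/\overline w$. Since $\mathcal L^{-1}$ has nonnegative entries, the Perron--Frobenius theorem shows that $\mathcal L$ has an eigenvalue $\vartheta\in(0,2^{-n}\overline w]$. The equation $s^2+k_\omega s+\vartheta|E|=0$ has a root with real part at least $-2\vartheta|E|/k_\omega$.

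For item 3, compare the leader $\exp(\nu tu^\times)$, received with delay $h$, and the leader $\exp(\nu(t-h)u^\times)$, received without delay. The followers receive the same signals in both cases, so they move in the same way. The two leaders are always at distance $2|\sin(\nu h/2)|$, and the triangle inequality gives the claim for one of them.
\end{proof}

\section{Example}\label{sec5}

The gains are too widely spread for a meaningful floating-point simulation, so we illustrate the reduction by hand. Consider the directed ring with $N\ge3$ and
\[
\mathcal N(1)=\{0,2\},\qquad \mathcal N(i)=\{i+1\}\quad(1<i<N),\qquad \mathcal N(N)=\{1\}.
\]
For $k<N$, the selected arcs are $(1,2),\dots,(k,k+1)$ and there is no cycle. Hence $p_k=k+1$, and bodies $1,\dots,N-1$ successively gather near body $N$. Any initial winding is thereby removed.

For $k=N$, the selected arcs form the whole ring, which becomes one block. Its only outgoing arc is $(1,0)$. Thus $p_N=0$, $\mu_N=c_{10}/c_{12}$, and
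\[
U_N=\frac{c_{10}}{c_{12}}\big(-\psi(AR_0^\top R_N)+\Delta_N\big).
\]
Body $N$ never observes the leader. Nevertheless, it moves like a single follower attached to the leader, and it carries the other bodies with it.

\section{Conclusion}\label{sec6}

For labeled rigid bodies with known inertia bounds, the classical synchronization law on $SO(3)$ needs neither a tree nor bidirectional links. One table of gains makes it almost globally asymptotically stable on every rooted directed graph of any size. For initial angular velocities within a prescribed bound, the same table tolerates bounded time-varying delays and tracks a sufficiently slow leader up to an error proportional to its speed. We have not tried to optimize the table. It remains open how closely a graph-independent choice of gains can approach the exponential limit on the convergence rate in Proposition~\ref{prop}.

\end{document}
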